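# Characterizing Positive and Signed Coresets by a Margin Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a data set by a small weighted subset that has nearly the same loss under every hypothesis. We ask whether negative weights allow smaller coresets, for an arbitrary family of losses and in the worst case over data sets. We obtain three results. (i) For additive error, the optimal size with either kind of weights is the fat-shattering dimension of the absolutely convex hull of the losses, up to absolute constants in size and accuracy. In particular, if every data set has a signed coreset with $k$ points and error $\varepsilon$, then every data set has a positive one with $128k+64$ points and error $712\varepsilon$. (ii) For relative error, every size bound that is polynomial in $1/\varepsilon$ passes from signed to positive weights. (iii) Any summary of $b$ bits with additive error $\varepsilon$ can be replaced by $O(b)$ positively weighted data points with error $O(\varepsilon)$. As applications, we determine the optimal coreset size for every kernel, and we show that sparse convex approximation attains the metric entropy rate in every normed space.

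## 1 Introduction

*Coresets* are a standard way to compress data before learning. Given a family $\mathcal F$ of loss functions and a distribution $\mu$ on finitely many examples, one looks for a few of these examples $x_1,\dots,x_m$ and for weights $\nu_1,\dots,\nu_m$ such that $\sum_i\nu_if(x_i)$ is close to $\mathbb E_\mu f$ for all $f\in\mathcal F$. Kernel quadrature, clustering coresets and the pruning of voting classifiers all have this form.

The definition makes sense for weights of either sign, and signed weights are often easier to find. They arise from least squares in kernel quadrature (Bach, 2017) and as correction terms in clustering (Feldman and Langberg, 2011). However, they can be very large, and they destroy the convexity of the weighted objective. Lower bounds, in turn, are often stated for nonnegative weights only (Cohen-Addad et al., 2022; Huang et al., 2024). How many more points does positivity require?

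For exact coresets of a finite-dimensional family, Carathéodory's theorem gives the answer. For approximate coresets, the question has mainly been studied in reproducing kernel Hilbert spaces, where a version for a fixed functional is Open Problem 45 of Novak and Woźniakowski (2010). Hayakawa et al. (2022), Hayakawa (2026) and Neumayer et al. (2026) bound the error of positive rules for a fixed measure through the spectrum of the kernel. We consider arbitrary losses and the worst case over data sets, and we compare the two *optimal* sizes directly.

The closest general tool is discrepancy theory, which halves the data repeatedly (Karnin and Liberty, 2019; Reis and Rothvoss, 2022). If halving $n$ points costs $\delta(n)$, then reaching $m$ points costs $\sum_{j\ge1}\delta(2^jm)$. This sum can exceed its first term by an unbounded factor. The cost of one round is governed by volumes (Dadush et al., 2018), and it is bounded below by the shattering dimension of the convex hull (Mendelson, 2011; Alon et al., 2021). For $\{0,1\}$-valued losses and relative error, Brakensiek and Guruswami (2025) determine the coreset size up to a factor $\varepsilon^{-2}\,\mathrm{polylog}\,n$.

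We show that this shattering dimension determines the optimal size for additive error at every accuracy. There is no sum over scales, no logarithmic factor and no regularity assumption. Since the dimension also bounds signed coresets from below, negative weights gain only absolute constants. It bounds arbitrary summaries from below as well, which addresses for general losses the question of whether coresets are an optimal form of compression, studied for clustering by Zhu et al. (2024).

The proof uses two linear programs with random objectives. The first removes a constant fraction of the *points*. The second moves a constant fraction of the *mass* onto a few points, and this is what stops the errors from accumulating. Both succeed because their duals would otherwise fit random labels with a margin.

Section 2 contains the definitions. Section 3 gives an example and the lower bounds. The main theorem is proved in Section 4 and extended to relative error in Section 5. Section 6 treats kernels and sparse approximation.

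## 2 Preliminaries

### 2.1 Coresets and sketches

Let $\mathcal F$ be a nonempty family of real functions on a set $X$, with $\sup_{f\in\mathcal F}|f(x)|<\infty$ for each $x$. For a finitely supported $v:X\to\mathbb R$, write
$$v(f)=\sum_xv(x)f(x),\qquad \|v\|_1=\sum_x|v(x)|,\qquad \|v\|_{\mathcal F}=\sup_{f\in\mathcal F}|v(f)|.$$

A *data set* is a finitely supported probability distribution $\mu$. A *signed $\varepsilon$-coreset* of $\mu$ is a real vector $\nu$ with $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$ and $\|\nu-\mu\|_{\mathcal F}\le\varepsilon$. Neither the magnitudes nor the sum of its weights are restricted. It is *positive* if $\nu$ is a probability distribution. Its *size* is $|\operatorname{supp}\nu|$.

For $\varepsilon>0$, let $s^\pm(\varepsilon)$ be the least $m$, possibly infinite, such that every data set has a signed $\varepsilon$-coreset of size at most $m$. Define $s^+(\varepsilon)$ in the same way for positive coresets.

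An *$\varepsilon$-sketch with $b$ bits* assigns to each data set $\mu$ one of at most $2^b$ summaries, from which a fixed decoder recovers every $\mu(f)$ within $\varepsilon$.

### 2.2 Shattering with a margin

Let $\gamma>0$. A finite set $T\subseteq X$ is *$\gamma$-shattered* by $\mathcal F$ if
$$\|v\|_{\mathcal F}\ge\gamma\|v\|_1\quad\text{for all }v\text{ supported in }T.\tag{1}$$
Subsets of such a set are $\gamma$-shattered. The *margin dimension* $d(\gamma)$ is the supremum of the sizes of the $\gamma$-shattered sets.

Let $B_T\subset\mathbb R^T$ be the closed convex hull of $\{\pm f|_T:f\in\mathcal F\}$. It is compact, and $\|v\|_{\mathcal F}=\max_{h\in B_T}v(h)$ for $v$ supported in $T$. Thus (1) says that $B_T$ contains $[-\gamma,\gamma]^T$. Equivalently, every labeling of $T$ is realized with margin $\gamma$ by an element of $B_T$.

Hence $d(\gamma)$ is the fat-shattering dimension (Kearns and Schapire, 1994) of the closed absolutely convex hull of $\mathcal F$. For symmetric binary classes, it is the $\gamma$-VC dimension that Alon et al. (2021) use to study boosting.

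We need three classical facts.

* **Sauer–Shelah lemma** (Sauer, 1972; Shelah, 1972). If a subset of $\{\pm1\}^n$ does not realize all patterns on any $D$ coordinates, then it has at most $\sum_{j<D}\binom nj$ elements.
* **Entropy bound.** For $\alpha\le1/2$ we have $\sum_{j\le\alpha n}\binom nj\le2^{H(\alpha)n}$, where $H$ is the binary entropy. We use $H(1/4)<5/6$, $H(1/8)<0.544$ and $H(1/32)<0.201$.
* **Minimax theorem.** A function on a product of two finite-dimensional compact convex sets that is affine in each argument has a saddle point. Any pair of optimal strategies is one.

## 3 Negative weights

### 3.1 Negative weights and a single data set

On one particular data set, negative weights can save an unbounded factor.

**Example.** Let $N\ge10$, let $z=N^{-2}(1,\dots,1)\in\mathbb R^N$, and let $\mu$ be uniform on $\{0,z,e_1,\dots,e_N\}$. Let $\mathcal F$ consist of the constant $1$ and the maps $x\mapsto\langle\sigma,x\rangle$ for $\sigma\in\{\pm1\}^N$. The mean of $\mu$ is $tz$ with $t=(N^2+1)/(N+2)$. So the weights $t$ on $z$ and $1-t$ on $0$ form an exact signed coreset of size 2.

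Now suppose that nonnegative weights on at most $N/2$ points have error at most $1/3$. Their sum is then at most $4/3$. Summing over the coordinates $i$ for which $e_i$ is not selected, the error is at least
$$\frac N2\Big(\frac1{N+2}-\frac4{3N^2}\Big)>\frac13,$$
a contradiction.

The saving disappears when $z$ is deleted from the data. We will see that a saving of this kind can never hold for all subsets of a data set.

### 3.2 Negative weights and shattered sets

The following lower bounds are elementary.

**Proposition 1.** *(a) If $T\ne\emptyset$ is $2\varepsilon$-shattered, then every signed $\varepsilon$-coreset of the uniform distribution on $T$ has at least $|T|/2$ points.*

*(b) If there is an $\varepsilon$-sketch with $b$ bits, then $d(4\varepsilon)\le12b+1$.*

**Proof.** (a) A coreset $\nu$ of size $k$ vanishes on $|T|-k$ points of $T$. Hence $\varepsilon\ge\|\nu-\mu\|_{\mathcal F}\ge2\varepsilon(1-k/|T|)$.

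(b) Let $T$ be $4\varepsilon$-shattered with $|T|\ge2$, and form $k=\lfloor|T|/2\rfloor$ disjoint pairs in $T$. Each $g\in\{\pm1\}^k$ selects one point from each pair. Let $\mu_g$ be uniform on the selected points.

If $g$ and $g'$ differ in $r$ places, then $\|\mu_g-\mu_{g'}\|_{\mathcal F}\ge8\varepsilon r/k$. If they have the same summary, this quantity is at most $2\varepsilon$, so $r\le k/4$. Each summary therefore serves at most $2^{5k/6}$ vectors $g$. It follows that $k\le6b$. ∎

## 4 Positive Coresets and Random Labels

Throughout this section, fix $\gamma>0$, an integer $d\ge0$, and a finite set $Y\subseteq X$ that has no $\gamma$-shattered subset with more than $d$ points. Put
$$m=64(d+1),\qquad B=B_Y,\qquad \bar B=\{h+c:\ h\in B,\ c\in\mathbb R\}.$$

### 4.1 Fitting random labels

Let $x_1,\dots,x_n\in Y$, with repetitions allowed. Call $g\in\{\pm1\}^n$ *fitted* if some $h\in\bar B$ satisfies $g_ih(x_i)\ge\gamma$ for all but at most $n/8$ indices $i$. The next count is in the spirit of Elton (1983).

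**Lemma 2.** *If $n\ge m$, a uniformly random $g$ is fitted with probability at most $2^{-8}$.*

**Proof.** We first show that $\bar B$ cannot realize all labelings of $2d+2$ indices with margin $\gamma$. Suppose it does. The corresponding points are then distinct. Split them into two sets of size $d+1$.

Neither set is $\gamma$-shattered, so they support vectors $v_1,v_2$ with $\|v_j\|_{\mathcal F}<\gamma\|v_j\|_1$. Choose a nontrivial linear combination $v$ of $v_1$ and $v_2$ whose coordinates sum to zero. Since the supports are disjoint, $\|v\|_{\mathcal F}<\gamma\|v\|_1$.

Take $h\in\bar B$ realizing the signs of $v$ with margin $\gamma$. As $v$ annihilates constants, $\gamma\|v\|_1\le v(h)\le\|v\|_{\mathcal F}$. This is a contradiction.

A fitted vector is specified by a set of $t=\lfloor n/8\rfloor$ indices, its labels on that set, and a pattern realized with margin $\gamma$ on the remaining indices. Since $2d+2\le n/32$, the Sauer–Shelah lemma bounds the number of fitted vectors by
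$$\binom nt\,2^t\sum_{j<2d+2}\binom nj\ \le\ 2^{(H(1/8)+1/8+H(1/32))n}\ \le\ 2^{7n/8}.$$
Finally, $2^{-n/8}\le2^{-8}$ because $n\ge64$. ∎

### 4.2 Removing points

The first step is a partial coloring. As in Eldan and Singh (2018), it is found by optimizing a random linear objective. Volume estimates (Rudelson and Vershynin, 2006; Dadush et al., 2018) are the usual route to bounds of this kind. Here complementary slackness suffices.

**Lemma 3.** *Every data set $\mu$ on $Y$ with $n\ge m$ points has a positive $\gamma$-coreset with at most $15n/16$ points.*

**Proof.** Let $\mu$ give weight $\mu_i>0$ to $x_i$, and let $g$ be a vector that is not fitted. Put
$$P=\Big\{y\in[-1,1]^n:\sum_i\mu_iy_i=0\Big\},\qquad \phi(y,h)=\sum_i\mu_iy_i\big(\gamma g_i-h(x_i)\big).$$
Let $(y,h)\in P\times B$ be a saddle point of $\phi$, with $y$ maximizing. Write $\mu y$ for the vector $(\mu_iy_i)_i$. Then $y$ solves
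$$\max_{y\in P}\ \ \gamma\sum_i\mu_iy_ig_i-\|\mu y\|_{\mathcal F}.\tag{2}$$
The value is nonnegative because $0\in P$. Hence $\|\mu y\|_{\mathcal F}\le\gamma$.

The vector $y$ also maximizes the linear function $\phi(\cdot,h)$ over $P$. By linear programming duality, there is a multiplier $c$ such that $y$ maximizes
$$\sum_i\mu_iy_i\big(\gamma g_i-h(x_i)-c\big)$$
over the whole cube $[-1,1]^n$. Therefore $h(x_i)+c=\gamma g_i$ whenever $|y_i|<1$. Since $h+c\in\bar B$ and $g$ is not fitted, more than $n/8$ coordinates satisfy $|y_i|=1$.

Replacing $y$ by $-y$ if necessary, more than $n/16$ coordinates equal $-1$. Then $\mu+\mu y$ is the required probability distribution. ∎

### 4.3 Gathering mass

Iterating Lemma 3 gives an error of order $\gamma\log(n/m)$. The next step removes the logarithm. Its proof applies the double sampling argument of Haussler and Welzl (1987) to a dual solution. That solution is nonnegative, so Markov's inequality takes the place of any bound on the range of the losses.

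**Lemma 4.** *For every data set $\mu$ on $Y$, there are a set $S\subseteq\operatorname{supp}\mu$ with $|S|\le m$ and a probability distribution $\nu$ on $\operatorname{supp}\mu$ such that*
$$\nu(S)>1/32\qquad\text{and}\qquad\|\nu-\mu\|_{\mathcal F}\le4\gamma\,\nu(S).$$

**Proof.** For $S\subseteq\operatorname{supp}\mu$, let
$$V(S)=\max_\nu\ \ 4\gamma\,\nu(S)-\|\nu-\mu\|_{\mathcal F},\tag{3}$$
where $\nu$ ranges over the probability distributions on $\operatorname{supp}\mu$. If $V(S)>\gamma/8$, a maximizer satisfies both inequalities of the lemma.

By the minimax theorem,
$$V(S)=\min_{h\in B}\Big[\mu(h)+\max_{x\in\operatorname{supp}\mu}\big(4\gamma\mathbf 1_S(x)-h(x)\big)\Big].$$
For each $S$, fix a minimizer and add the inner maximum to it. This gives $h_S\in\bar B$ with
$$h_S\ge4\gamma\mathbf 1_S\ \text{ on }\operatorname{supp}\mu,\qquad \mu(h_S)=V(S).$$

Draw $x_1,\dots,x_m$ from $\mu$ and uniform signs $g_1,\dots,g_m$, all independently. Put $S=\{x_i:g_i=1\}$. Condition on $g$ and on the positively labeled points. This fixes $S$ and $h_S$, and the negatively labeled points are still independent draws from $\mu$.

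Suppose that $V(S)\le\gamma/8$. Since $h_S\ge0$, we have $\mu\{h_S>2\gamma\}\le1/16$. By Markov's inequality, with conditional probability at least $1/2$, at most $m/8$ negatively labeled indices have $h_S(x_i)>2\gamma$.

In that event, $h_S-3\gamma$ is at least $\gamma$ at every positively labeled index, and at most $-\gamma$ at all but $m/8$ of the others. So $g$ is fitted. Applying Lemma 2 conditionally on $x_1,\dots,x_m$, we get
$$\tfrac12\,\mathbb P\big[V(S)\le\gamma/8\big]\le\mathbb P[g\text{ is fitted}]\le2^{-8}.$$
Thus $V(S)>\gamma/8$ with probability at least $1-2^{-7}$. ∎

### 4.4 The optimal size

The two steps together give the main result.

**Theorem 5.** *Every data set on $Y$ has a positive $356\gamma$-coreset with at most $64(d+1)$ points. Consequently, for every family $\mathcal F$ and every $\varepsilon>0$,*
$$\tfrac12\,d(2\varepsilon)\ \le\ s^\pm(\varepsilon)\ \le\ s^+(\varepsilon)\ \le\ 64\big(d(\varepsilon/356)+1\big).$$

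**Proof.** We use induction on the size of the support of $\mu$. If it is at most $m$, take $\mu$ itself. Otherwise, take $S$ and $\nu$ from Lemma 4 and put $\theta=\nu(S)>1/32$. If $\theta=1$, then $\nu$ is the required coreset.

If $\theta<1$, write $\nu=\nu|_S+(1-\theta)\mu'$, where $\mu'$ is a probability distribution on $\operatorname{supp}\mu\setminus S$. Since $S$ is nonempty, the induction hypothesis gives a positive $356\gamma$-coreset $\nu'$ of $\mu'$ with at most $m$ points. The distribution
$$\rho=\nu|_S+(1-\theta)\nu'$$
has at most $2m$ points, and $\|\rho-\mu\|_{\mathcal F}\le4\theta\gamma+356(1-\theta)\gamma$.

Apply Lemma 3 repeatedly to $\rho$ until at most $m$ points remain. Since $(15/16)^{11}<1/2$, eleven applications suffice. The total error is at most
$$\big(4\theta+356(1-\theta)+11\big)\gamma=(367-352\theta)\gamma\le356\gamma.$$
This completes the induction.

For the upper bound on $s^+(\varepsilon)$, take $Y=\operatorname{supp}\mu$ and $\gamma=\varepsilon/356$. The lower bound on $s^\pm(\varepsilon)$ is Proposition 1(a). ∎

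**Corollary 6.** *(a) If $s^\pm(\varepsilon)\le k$, then $s^+(712\varepsilon)\le128k+64$. It is enough that the uniform distribution on every set of $2k+1$ points has a signed $\varepsilon$-coreset of size at most $k$.*

*(b) If there is an $\varepsilon$-sketch with $b$ bits, then $s^+(1424\varepsilon)\le768b+128$.*

*(c) If, for a single value of $n$, every set of $n$ points has a sign vector $\sigma$ with $\|\sigma\|_{\mathcal F}<\Delta$, then $s^+(356\Delta/n)\le64n$.*

**Proof.** Proposition 1 gives $d(2\varepsilon)\le2k$ in case (a) and $d(4\varepsilon)\le12b+1$ in case (b). In case (c), $d(\Delta/n)\le n-1$ by definition. Apply Theorem 5. ∎

Part (c) replaces the sum over scales in the halving method by one term.

Part (b) applies to distilled data. If every data set can be summarized by $k$ synthetic examples of $p$ bits each, weights included, then $O(kp)$ real examples achieve the same error up to a constant. Conversely, if $X$ is finite and $|f|\le1$ for all $f\in\mathcal F$, rounding the weights turns a positive $\varepsilon$-coreset into a $2\varepsilon$-sketch with $O(\log(|X|/\varepsilon))$ bits per point. Coresets are therefore optimal summaries, up to the cost of writing down one weighted point and a constant factor in accuracy.

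The proof of Theorem 5 is constructive.

> **Algorithm 1: Compress$(\mu)$**, with parameters $\gamma$ and $m=64(d+1)$
>
> 1. If $\mu$ has at most $m$ points, return $\mu$.
> 2. Draw $S$ as in Lemma 4 and solve (3), repeating until $V(S)>\gamma/8$. Let $\nu$ be a maximizer and $\theta=\nu(S)$.
> 3. If $\theta=1$, return $\nu$. Otherwise set $\rho=\nu|_S+(1-\theta)\,\mathrm{Compress}\big(\nu|_{S^c}/(1-\theta)\big)$.
> 4. While $\rho$ has more than $m$ points, draw $g$ and solve (2) for $\rho$. Accept one of $\rho\pm\rho y$ if it removes at least a sixteenth of the points.
> 5. Return $\rho$.

When $\mathcal F$ is finite, (2) and (3) are linear programs. Each draw succeeds with probability at least $1-2^{-7}$. On $n$ points, the algorithm therefore solves $O(n)$ linear programs in expectation.

## 5 Coresets with Relative Error

Suppose that the losses are nonnegative, and let $w\ge0$ be a finitely supported weight vector. A *relative $\varepsilon$-coreset* of $w$ is a vector $u$ with $\operatorname{supp}u\subseteq\operatorname{supp}w$ and
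$$|u(f)-w(f)|\le\varepsilon\,w(f)\quad\text{for all }f\in\mathcal F.$$
It is positive if $u\ge0$. This is the usual notion in clustering and regression. Define $s^\pm_{\rm rel}$, $s^+_{\rm rel}$ and relative sketches as before, in the worst case over $w$.

For $w$ with support $T$, let $\mathcal F_w$ consist of the zero function and the normalized losses
$$f_w(x)=\frac{|T|\,w(x)f(x)}{w(f)}\qquad(x\in T,\ f\in\mathcal F,\ w(f)>0).$$
Let $d_{\rm rel}(\gamma)$ be the supremum of $|T|$ over all $w$ whose support $T$ is $\gamma$-shattered by $\mathcal F_w$.

**Theorem 7.** *Let $0<\varepsilon\le1$.*

*(a) We have $d_{\rm rel}(2\varepsilon)\le2s^\pm_{\rm rel}(\varepsilon)$. If there is a relative $\varepsilon$-sketch with $b$ bits, then $d_{\rm rel}(8\varepsilon)\le6b$.*

*(b) Every $w$ with $n\ge2$ points has a positive relative $\varepsilon$-coreset of size at most*
$$128\Big(d_{\rm rel}\big(\varepsilon/(4096\ln n)\big)+1\Big).$$

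*(c) If $d_{\rm rel}(\gamma)\le D(\varepsilon/\gamma)^a$ for all $0<\gamma\le\varepsilon$, where $a,D\ge1$, then $s^+_{\rm rel}(\varepsilon)\le256(4096a)^aD$.*

The proof is in Appendix A. Let $A,a\ge1$. Parts (a) and (c), with $D=2^{a+1}A\varepsilon^{-a}$, give
$$s^\pm_{\rm rel}(\varepsilon)\le A\varepsilon^{-a}\ \text{ for all }\varepsilon\le1\quad\Longrightarrow\quad s^+_{\rm rel}(\varepsilon)\le512(8192a)^aA\varepsilon^{-a}\ \text{ for all }\varepsilon\le1.$$
The factor lost depends only on the exponent $a$. The dependence on all other parameters, such as the dimension or the number of clusters, is contained in $A$ and is preserved.

By parts (a) and (b), any lower bound for positive coresets on $n$ points also gives a lower bound for signed coresets and for sketches. The loss is a constant in size and a factor $O(\log n)$ in accuracy.

## 6 Kernels and Sparse Approximation

Let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space of a kernel $K$. Then $\|v\|_{\mathcal F}^2=v^\top K_Tv$ for $v$ supported in $T$, where $K_T$ is the Gram matrix. The error of a coreset is its maximum mean discrepancy. Let $r(\gamma)$ be the supremum of the sizes of sets $T$ with $K_T\succeq\gamma^2|T|\,I$.

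**Theorem 8.** *For every positive semidefinite kernel and every $\varepsilon>0$,*
$$\tfrac12\,r(2\varepsilon)\le s^\pm(\varepsilon)\le s^+(\varepsilon)\le128\,r(\varepsilon/712)+64.$$

**Proof.** By Theorem 5, it suffices to show that $r(\gamma)\le d(\gamma)\le2r(\gamma/2)$. The first inequality follows from $\|v\|_1^2\le|T|\,\|v\|_2^2$.

For the second, let $T\ne\emptyset$ be $\gamma$-shattered, so that $K_T$ is invertible. For $\sigma\in\{\pm1\}^T$ and $v=K_T^{-1}\sigma$,
$$\sigma^\top K_T^{-1}\sigma\le\|v\|_1\le\gamma^{-1}\big(\sigma^\top K_T^{-1}\sigma\big)^{1/2}.$$
Hence $\sigma^\top K_T^{-1}\sigma\le\gamma^{-2}$.

We use the $\pi/2$ theorem of Nesterov (1998) in its dual form: for every $M\succeq0$ there is a diagonal matrix $\Lambda\succeq M$ with $\operatorname{tr}\Lambda\le\frac\pi2\max_\sigma\sigma^\top M\sigma$. For $M=K_T^{-1}$, it gives $K_T\succeq\Lambda^{-1}$ and $\operatorname{tr}\Lambda\le\pi/(2\gamma^2)$.

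At least half of the indices satisfy $\Lambda_{ii}\le\pi/(\gamma^2|T|)$. On the set $T'$ of these indices,
$$K_{T'}\succeq\frac{\gamma^2|T|}{\pi}\,I\succeq(\gamma/2)^2|T'|\,I.$$
Thus $|T|\le2|T'|\le2r(\gamma/2)$. ∎

No smoothness or eigenvalue decay is assumed. The upper bound extends, with an arbitrarily small additional error, to any probability measure that is a limit of data sets in maximum mean discrepancy.

Now let $X$ be a dictionary in a normed space, for example a set of neurons or of base classifiers with the supremum norm.

**Corollary 9.** *If $\operatorname{conv}X$ is covered by $2^b$ balls of radius $\varepsilon$, then every point of $\operatorname{conv}X$ is within $1424\varepsilon$ of a convex combination of at most $768b+128$ elements of $X$.*

**Proof.** Let $\mathcal F$ be the dual unit ball, so that $\|v\|_{\mathcal F}=\|\sum_xv(x)x\|$. The index of a ball containing the mean of $\mu$ is an $\varepsilon$-sketch. Apply Corollary 6(b). ∎

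In Hilbert spaces, orthogonal greedy approximation attains the entropy rate of the absolutely convex hull, with signed coefficients whose $\ell_1$ norm is not controlled (Siegel and Xu, 2022; Li and Siegel, 2024). Corollary 9 holds in every norm and keeps the coefficients convex.

## 7 Conclusion

For additive error, one dimension determines the worst-case size of both positive and signed coresets, up to absolute constants that we have not optimized. The example of Section 3 shows that the comparison cannot hold separately for each data set.

For relative error, the comparison holds for every size bound that is polynomial in $1/\varepsilon$. Without such a growth condition, our proof loses a factor $\log n$ in accuracy, and we do not know whether this is necessary. It could be removed by a version of Lemma 4 that gathers a constant fraction of the loss of every hypothesis at once.

## References

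- N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *STOC*, 2021.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025.
- V. Cohen-Addad, K. G. Larsen, D. Saulpic and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*, 2022.
- D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.
- R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*, 2018.
- J. Elton. Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.*, 1983.
- D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
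- S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.
- S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
- L. Huang, J. Li and X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. *STOC*, 2024.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *J. Comput. Syst. Sci.*, 1994.
- Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.*, 2024.
- S. Mendelson. Discrepancy, chaining and subgaussian processes. *Ann. Probab.*, 2011.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- S. Neumayer, M. Schäfer and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
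- E. Novak and H. Woźniakowski. *Tractability of Multivariate Problems, Volume II*. EMS, 2010.
- V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv preprint, 2022.
- M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.
- N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.
- S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 1972.
- J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory*, 2022.
- X. Zhu, Y. Tian, L. Huang and Z. Huang. Space complexity of Euclidean clustering. *SoCG*, 2024.

## Appendix A. Proofs for Relative Error

### A.1 One reduction step

Let $w$ have support $T$, and let $\mu_T$ be uniform on $T$. To a vector $\nu$ on $T$, associate $u(x)=|T|\,w(x)\nu(x)$. This bijection preserves supports and signs.

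If $w(f)>0$, then $\nu(f_w)=u(f)/w(f)$ and $\mu_T(f_w)=1$. If $w(f)=0$, then $f$ vanishes on $T$. Therefore
$$u\text{ is a relative }\varepsilon\text{-coreset of }w\iff\|\nu-\mu_T\|_{\mathcal F_w}\le\varepsilon.\tag{4}$$

**Lemma 10.** *If $w$ has $n\ge64$ points and $d_{\rm rel}(\gamma)<n/128$, then $w$ has a nonzero positive relative $128\gamma$-coreset with at most $15n/16$ points.*

**Proof.** Put $d=\lfloor n/64\rfloor-1$, so that $n/128\le d+1\le n/64$. Suppose that a set $T'\subseteq T$ of size $d+1$ is $128\gamma$-shattered by $\mathcal F_w$. Let $w'=w|_{T'}$, let $v$ be supported in $T'$, and let $w(f)>0$.

If $w'(f)=0$, then $v(f_w)=0$. Otherwise, since $w(f)\ge w'(f)$,
$$|v(f_{w'})|=\frac{|T'|}{n}\cdot\frac{w(f)}{w'(f)}\,|v(f_w)|\ge\frac{|v(f_w)|}{128}.$$
Thus $T'$ is $\gamma$-shattered by $\mathcal F_{w'}$, which contradicts $d_{\rm rel}(\gamma)<n/128$.

Lemma 3 therefore applies to $\mu_T$ and $\mathcal F_w$ with margin $128\gamma$. Conclude by (4). ∎

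### A.2 Proof of Theorem 7

**(a)** The first claim follows from (4) and Proposition 1(a).

For the second, let the support $T$ of $w$ be $8\varepsilon$-shattered by $\mathcal F_w$, and put $k=|T|\ge1$. Suppose that the restrictions $w|_E$ and $w|_{E'}$ have the same summary, where $E,E'\subseteq T$. Their losses then differ by at most $2\varepsilon w(f)$ for every $f$. Hence
$$8\varepsilon\,\frac{|E\triangle E'|}{k}\le\Big\|\frac{\mathbf 1_E-\mathbf 1_{E'}}{k}\Big\|_{\mathcal F_w}\le2\varepsilon.$$
So $|E\triangle E'|\le k/4$, and each summary serves at most $2^{5k/6}$ subsets. This gives $k\le6b$.

For (b) and (c), we iterate Lemma 10. If the errors of the successive steps sum to at most $\varepsilon/2$, then every loss is multiplied by a factor between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. It is therefore enough to bound this sum.

**(b)** Put $\gamma=\varepsilon/(4096\ln n)$. Apply Lemma 10 as long as the current size exceeds $128(d_{\rm rel}(\gamma)+1)$. There are at most $\ln n/\ln(16/15)\le16\ln n$ steps, each with error $128\gamma$. These errors sum to at most $\varepsilon/2$.

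**(c)** Put $M=256(4096a)^aD$. As long as the current size $n'$ exceeds $M$, apply Lemma 10 with
$$\gamma'=\varepsilon\,(256D/n')^{1/a}\le\varepsilon.$$
This is allowed because $d_{\rm rel}(\gamma')\le n'/256$.

Read backwards, the sizes at which steps are taken exceed $M(16/15)^j$ for $j=0,1,\dots$. Since $(15/16)^{1/a}\le1-1/(16a)$, the errors sum to at most
$$128\,\varepsilon\Big(\frac{256D}{M}\Big)^{1/a}\sum_{j\ge0}\Big(\frac{15}{16}\Big)^{j/a}\le\frac{128\,\varepsilon\cdot16a}{4096a}=\frac\varepsilon2.$$
The final coreset has at most $M$ points. ∎
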